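# MINIMAX RATES FOR CONDITIONAL PARAMETERS: THE LIMITS OF THE POISSON PROCESS APPROACH

Claude

*Autonomous unpublished manuscript*

## Introduction

To learn the conditional distribution $Q$ of $Y$ given $X=x\in\mathbb R^d$ from $n$ independent observations, one keeps the few responses whose covariates land in a small window about $x$. As long as their expected number is $o(n^{4/(d+4)})$, a law of small numbers allows them to be treated as an ideal Poisson sample from $Q$.

For $Q$ in a regular parametric family, Falk and Marohn [8] obtain in this way an estimator which is efficient among the regular estimators built from the window. Its error can be brought arbitrarily close to the order $n^{-2/(d+4)}$. This is also the classical optimal rate of nonparametric regression, so one might expect that little is left to gain.

We show that a power of $n$ can be gained, in the same model and under the same regularity conditions, and we determine how large this power can be.

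The model of [8] asks for an expansion of the root of the joint density whose coefficients have four moments. We allow any known number $p\in[2,\infty]$ of moments and, since our bounds are uniform, we keep the density of $X$ at $x$ away from zero. The distance which governs this model turns out to be
$$H_s(Q,Q')=\|q^{1/s}-q'^{1/s}\|_s,\qquad s=\frac{d+4}{2+d/p}.$$
It is the Hellinger distance only if $p=2$. We prove the following.

* For *any* two densities, the minimax error of testing one against the other at $x$ is, up to constant factors, $\exp(-nK)$ with $K\asymp H_s^{(d+4)/2}$.
* For every parametric family of finite metric dimension in $H_s$, the minimax error of estimation is the modulus of continuity of the parameter at an $H_s$-distance of order $n^{-2/(d+4)}$. For nonparametric families with bounded likelihood ratios, the error in $H_s$ is given by an entropy equation.
* For a location family with absolutely continuous density and bounded parameter interval, $n^{-2/(d+4)}$ is the minimax rate if and only if the score has $s$ moments. For $p>2$, finite Fisher information is not enough.
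* Let $p=4$, as in [8]. For each $\kappa\in[\frac2{d+4},\frac4{d+8})$, some family satisfying all the regularity conditions of [8] has minimax rate $n^{-\kappa}$. No Hellinger differentiable family admits the rate $n^{-4/(d+8)}$.

The reason for the gain is that rare responses may be collected from a much wider window than common ones. All rates are determined up to constant factors.

## 1. Foundations: The model and the distance of order $s$

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in\mathbb R^{d+m}$. Fix a box $B=[x-\varepsilon_0,x+\varepsilon_0]$ with $\varepsilon_0\in(0,\infty)^d$, an index $p\in[2,\infty]$, and positive constants $C_0\le C_1$, $C_2$, $C_3$ with $C_0\,vol(B)\le1/4$.

Let $Q$ have Lebesgue density $q$ on $\mathbb R^m$. We write $\mathcal P_p(Q)$ for the set of distributions of $(X,Y)$ having a density $f$ on the strip $B\times\mathbb R^m$ such that $f(x,\cdot)=gq$ for some $g\in[C_0,C_1]$ and
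$$\Big|f^{1/2}(x+\varepsilon,y)-f^{1/2}(x,y)\big(1+\langle\varepsilon,h(y)\rangle\big)\Big|\le C_2\|\varepsilon\|^2r(y)f^{1/2}(x,y)\tag{1}$$
for all $\varepsilon\in[-\varepsilon_0,\varepsilon_0]$ and all $y$. Here $h$ and $r\ge0$ are unknown functions with
$$\int(\|h(y)\|^p+r(y)^p)f(x,y)\,dy\le C_3.\tag{2}$$
For $p=\infty$ we replace (2) by $\|h\|+r\le C_3$ and put $1/p=0$.

For $p=4$ this is the model of [8, Section 2.3], with the bound $g\ge C_0$ added. The expansion is required on both sides of $x$, as in condition (2) of [8] and as needed for Lemma 2.3.1 there.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d,p,\varepsilon_0,C_0,\dots,C_3$. Our procedures may use these quantities. Put
$$\gamma:=2+\frac d2,\qquad s:=\frac{d+4}{2+d/p},\qquad\text{so that}\qquad2\le s\le p,\qquad\frac d2\Big(1-\frac sp\Big)=s-2.\tag{3}$$

The metric $H_s(Q,Q')=\|q^{1/s}-q'^{1/s}\|_s$ is known as Matusita's distance (see Liese and Vajda [14]). With two probability or subprobability densities $q,q'$ we associate
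$$\mu(dy):=(q\vee q')(y)\,dy,\qquad u:=\frac{q^{1/s}-q'^{1/s}}{(q\vee q')^{1/s}}\in[-1,1]\qquad(0/0:=0).$$
Then $H_s^s=\int|u|^sd\mu$. Since $1-\lambda^{1/s}\le1-\lambda^{1/2}\le1-\lambda\le s(1-\lambda^{1/s})$ for $\lambda\in[0,1]$,
$$|u|\le\frac{|q^{1/2}-q'^{1/2}|}{(q\vee q')^{1/2}}\le\frac{|q-q'|}{q\vee q'}\le s|u|.\tag{4}$$
It follows that $cH_2\le H_s\le H_2^{2/s}\le2$. The distance $H_s$ is much larger than $H_2$ when $s>2$ and the densities differ mainly, and by a substantial factor, on a set of small probability. The next example, which serves only as motivation, indicates why such sets matter.

**Example.** Let $E$ be an event with small probability $\pi=Q(E)$. An ideal sample of size $n^{4/(d+4)}$ is unlikely to meet $E$ if $\pi\ll n^{-4/(d+4)}$. By (2), however, the average of $r$ over $E$ is $O(\pi^{-1/p})$. So $E$ should keep a conditional probability of order $\pi$ up to a distance of order $\pi^{1/(2p)}$ from $x$. A window of that width contains about $n\pi^{1+d/(2p)}$ responses in $E$. For $p=4$, events remain visible down to $\pi\approx n^{-8/(d+8)}$.

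Our upper bounds use the model only through the following lemma. Put $\rho_0:=\min_j\varepsilon_{0j}$, and let $\bar f_\rho(y)$ be the average of $f(\cdot,y)$ over the cube $\{z:\|z-x\|_\infty\le\rho\}$.

**Lemma 1.1.** *Let $P\in\mathcal P_p(Q)$ and $W:=1+r$. Then $\|W\|_{L_p(Q)}\le C$ and*
$$|\bar f_\rho(y)-gq(y)|\le C\big(\rho^2W(y)+\rho^4W(y)^2\big)q(y),\qquad0<\rho\le\rho_0.$$

**Proof.** The moment bound follows from (2) and $g\ge C_0$. If $q(y)=0$, then $f(\cdot,y)=0$ on $B$. Otherwise (1) and $f^{1/2}\ge0$ give
$$1+\langle\varepsilon,h\rangle+C_2\|\varepsilon\|^2r\ge0.$$
If $\|h\|\ge2/\rho_0$, we may insert $\varepsilon=-2h/\|h\|^2$ and obtain $\|h\|^2\le4C_2r$. (This is the argument behind Glaeser's inequality [11].) Hence $\|h\|^2\le CW$ in all cases.

Now write $f(x+\varepsilon,y)=gq\,(1+\langle\varepsilon,h\rangle+\xi)^2$ with $|\xi|\le C_2\|\varepsilon\|^2r$. The square differs from $1+2\langle\varepsilon,h\rangle$ by at most $2|\xi|+2\langle\varepsilon,h\rangle^2+2\xi^2$, and the linear term averages to zero over the cube. ∎

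## 2. Testing and estimation of conditional distributions

We first solve the testing problem for two conditional distributions. The solution is then applied to nonparametric families and to the semiparametric model.

### 2.1. Windows depending on the response

The Poisson process approach to conditional distributions goes back to Falk and Reiss [10]. It was developed for parametric families by Falk and Marohn [8,9] and is presented in Falk et al. [7]. Bugni et al. [4] have recently extended the approximation by an ideal sample to weaker smoothness conditions and studied its sharpness. Our question is what the whole sample can achieve, whether or not such an approximation is used.

The rate $n^{-2/(d+4)}$ is that of Stone [16], and models with a pointwise envelope for the Taylor remainder appear in Sacks and Ylvisaker [15]. Wider windows for the tails are familiar from quantile regression (Yu and Jones [19]). Observations with unequal levels of contamination are studied by Chaudhuri et al. [5]. Their lower bounds, like ours, make the less reliable observations uninformative.

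The passage from robust tests to estimators is due to LeCam [13] and Birgé [2,3], and the description of rates by a modulus to Donoho and Liu [6]. What is new here, to our knowledge, is the identification of $H_s$ as the distance of the model (1), (2), together with the consequences of this fact.

Denote the minimax sum of error probabilities by
$$\beta_n(Q,Q'):=\inf_\psi\Big\{\sup_{P\in\mathcal P_p(Q)}E_P\psi+\sup_{P\in\mathcal P_p(Q')}E_P(1-\psi)\Big\},$$
where $\psi$ ranges over all tests based on the $n$ observations.

**Theorem 2.1.1.** *For all distributions $Q,Q'$ with Lebesgue densities and all $n\ge1$ we have, with $D:=H_s(Q,Q')$,*
$$\tfrac12\exp(-CnD^\gamma)\le\beta_n(Q,Q')\le2\exp(-c_*nD^\gamma),$$
*where $c_*>0$ depends only on the model constants.*

*The upper bound is robust. Put $\theta:=1/(s2^{s+1})$. There is a test which decides for $Q'$ with probability at most $\exp(-c_*nD^\gamma)$ under every $P\in\mathcal P_p(\tilde Q)$ with $H_s(\tilde Q,Q)\le\theta D$, and which has the same property with $Q$ and $Q'$ interchanged.*

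An ideal sample of size $k$ separates $Q$ from $Q'$ when $H_2(Q,Q')$ is at least of order $k^{-1/2}$. For $p=2$ the regression sample thus separates, up to constants, the same pairs as an ideal sample of size $n^{4/(d+4)}$. For $p>2$ it separates more.

The proof rests on two lemmas. Let $0<\delta\le1$, and let $\varphi:\mathbb R^m\to\mathbb R$ be measurable with $t:=|\varphi|^{1/(s-1)}\le1/\delta$. On $\{t>0\}$ define
$$\rho(y):=\rho_0\big(\delta\,t(y)^{1-s/p}\big)^{1/2}\le\rho_0,\qquad Z_\varphi:=\frac{\varphi(Y)}{(2\rho(Y))^d}\,1\{\|X-x\|_\infty\le\rho(Y)\},$$
and put $Z_\varphi:=0$ if $t(Y)=0$. The choice $\varphi\equiv1$ gives the ordinary window statistic $Z_1$.

**Lemma 2.1.2.** *If $P\in\mathcal P_p(Q)$ and $\int t^sdQ\le2^s$, then*
$$\Big|E_PZ_\varphi-g\int\varphi\,dQ\Big|\le C\delta,\qquad E_PZ_\varphi^2\le C\delta^{-d/2},\qquad|Z_\varphi|\le C\delta^{-1-d/2}.$$

**Proof.** All integrals are over $\{t>0\}$. By (3), $\rho^d=\rho_0^d\delta^{d/2}t^{s-2}$. Hence $|Z_\varphi|\le C\delta^{-d/2}t(Y)$, which gives the last bound. Hölder's inequality yields
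$$\int t^{s(1-j/p)}W^j\,dQ\le C,\qquad j=0,1,2.$$
By Lemma 1.1 and $\delta t\le1$, the bias is at most
$$C\int t^{s-1}(\rho^2W+\rho^4W^2)\,dQ\le C\delta\int\big(t^{s(1-1/p)}W+(\delta t)\,t^{s(1-2/p)}W^2\big)dQ\le C\delta.$$
Similarly, since $\bar f_\rho\le C(1+\rho^4W^2)q$,
$$E_PZ_\varphi^2=\int\frac{\varphi(y)^2\bar f_{\rho(y)}(y)}{(2\rho(y))^d}\,dy\le C\delta^{-d/2}\int\big(t^s+(\delta t)^2t^{s(1-2/p)}W^2\big)dQ\le C\delta^{-d/2}.\qquad∎$$

The second lemma shows how quickly the model lets a conditional density turn into another one away from $x$. Any mass not assigned to the strip is spread according to one fixed distribution outside the strip.

**Lemma 2.1.3.** *Let $q$ be the density of $Q$, and let $q_*$ be a subprobability density with $q_*\le Lq$ for some $L\ge1$. Let $P_*$ have density $C_0q_*(y)$ on the strip. Then there is $P\in\mathcal P_p(Q)$ whose density on the strip lies between $C_0(q\wedge q_*)$ and $C_0(q\vee q_*)$ and which satisfies*
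$$H_2^2(P,P_*)\le C_L\,\|q^{1/s}-q_*^{1/s}\|_s^{\gamma}.$$
*Here $C_L$ depends only on $L$ and the model constants. Both $P$ and $P_*$ have mass at least $1/2$ outside the strip.*

**Proof.** Let $D:=\|q^{1/s}-q_*^{1/s}\|_s$, which we may assume to be positive. Form $u$ and $\mu$ from the pair $q,q_*$ and put $t:=|u|/D$, so that $\int t^sd\mu=1$. Choose a smooth $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$; then $\chi(z)\le4z^2$.

With a constant $A$ to be chosen, put $\rho^2:=ADt^{1-s/p}$ on $\{t>0\}$ and
$$f^{1/2}(x+\varepsilon,y):=C_0^{1/2}\Big\{q^{1/2}(y)+\big(q_*^{1/2}(y)-q^{1/2}(y)\big)\,\chi\big(\|\varepsilon\|/\rho(y)\big)\Big\}.$$
On $\{t=0\}$ put $f:=C_0q$. The pointwise bounds on $f$ are clear, and the mass on the strip is at most $2C_0\,vol(B)\le1/2$.

By (4), $|q_*^{1/2}-q^{1/2}|\le sL^{1/2}|u|q^{1/2}$. Thus (1) holds with
$$h=0,\qquad r=\frac{4sL^{1/2}}{C_2A}\,t^{s/p}\,1\{t>0\},$$
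and (2) holds if $A$ is large enough.

The densities of $P$ and $P_*$ agree wherever $\|\varepsilon\|\ge\rho(y)$. By (4) and (3), the strip therefore contributes to $H_2^2(P,P_*)$ an amount
$$S\le C_0s^2\int u^2(2\rho)^d\,d\mu=C_LD^{2+d/2}\int t^{2}\,t^{s-2}\,d\mu=C_LD^\gamma.$$
By the Cauchy–Schwarz inequality, the two masses outside the strip differ by at most $(2S)^{1/2}$. As both are at least $1/2$, they contribute at most $S$. ∎

**Proof of Theorem 2.1.1.** We may assume $D>0$.

*Lower bound.* Apply Lemma 2.1.3 to $q$ and to $q'$, both times with $q_*=q\wedge q'$ and $L=1$. The triangle inequality gives $P\in\mathcal P_p(Q)$ and $P'\in\mathcal P_p(Q')$ with $H_2^2(P,P')\le CD^\gamma$. Their affinity $1-H_2^2(P,P')/2$ is at least $1/2$, owing to the mass outside the strip. It is therefore at least $\exp(-H_2^2(P,P'))$. LeCam's inequality (see Tsybakov [17, Chapter 2]) now yields
$$\beta_n(Q,Q')\ge\int dP^n\wedge dP'^n\ge\tfrac12\big(1-H_2^2(P,P')/2\big)^{2n}\ge\tfrac12\exp(-CnD^\gamma).$$

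*Upper bound.* Form $u$ and $\mu$ from $q,q'$ and put
$$t:=|u|/D,\qquad\varphi:=\operatorname{sign}(u)\,t^{s-1},\qquad b:=\tfrac12\int\varphi\,(q+q')\,dy.$$
Then $t\le1/D$ and $\int t^sd\mu=1$, and $|b|\le1$ by Jensen's inequality. By (4),
$$\int\varphi\,(q-q')\,dy\ge\int t^{s-1}|u|\,d\mu=D.$$

Let $H_s(\tilde Q,Q)\le\theta D$ and put $w:=(q\vee\tilde q)^{1/s}\le q^{1/s}+|\tilde q^{1/s}-q^{1/s}|$. Then $\|tw\|_s\le1+\theta\le2$. Hence $\int t^sd\tilde Q\le2^s$ and, by (4) and Hölder's inequality,
$$\Big|\int\varphi\,(\tilde q-q)\,dy\Big|\le s\int(tw)^{s-1}|\tilde q^{1/s}-q^{1/s}|\,dy\le s2^{s-1}\theta D=D/4.$$
It follows that $\int\varphi\,d\tilde Q-b\ge D/4$.

Take $\delta=c_0D$ with a small constant $c_0\le1/2$, and put $Z:=Z_\varphi-bZ_1$. For $P\in\mathcal P_p(\tilde Q)$, Lemma 2.1.2 gives
$$E_PZ\ge C_0D/4-C\delta\ge C_0D/8,\qquad E_PZ^2\le CD^{-d/2},\qquad|Z|\le CD^{-1-d/2}.$$
Decide for $Q$ if the sample mean of $Z$ is positive. By Bernstein's inequality, this fails with probability at most
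$$\exp\Big(-\frac{cnD^2}{D^{-d/2}+D^{-1-d/2}D}\Big)=\exp(-c_*nD^\gamma).$$
For $\tilde Q$ near $Q'$ the same argument applies to $-Z$. ∎

### 2.2. Applications: Nonparametric families

Let $\mathcal Q$ be any family of distributions with Lebesgue densities. Balls are taken in $(\mathcal Q,H_s)$. Let $M(\eta)$ be the largest number of points in a ball of radius $\eta$ whose mutual distances exceed $\eta/2$. For real $N>0$ put
$$\eta(N):=\sup\{\eta>0:\log M(\eta)>N\eta^\gamma\}\qquad(\sup\emptyset:=0).$$
Let $R_n(\mathcal Q)$ be the infimum of all $R$ for which some estimator satisfies $P\{H_s(\hat Q,Q)>R\}\le1/8$ for all $Q\in\mathcal Q$ and $P\in\mathcal P_p(Q)$.

**Theorem 2.2.1.** *For every family $\mathcal Q$,*
$$R_n(\mathcal Q)\le C\big(\eta(cn)+n^{-1/\gamma}\big).$$
*If $q\le Lq'$ for all $Q,Q'\in\mathcal Q$, then also*
$$R_n(\mathcal Q)\ge\tfrac14\,\eta(K_Ln),$$
*where $K_L$ depends only on $L$ and the model constants.*

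If $\mathcal Q$ is connected and has more than one member, then $M(\eta)\ge2$ for small $\eta$, and the term $n^{-1/\gamma}$ can be dropped for large $n$. The equation $n\eta^2=\log M(\eta)$ in $H_2$, familiar from direct sampling, is thus replaced by $n\eta^{2+d/2}=\log M(\eta)$ in $H_s$.

For the upper bound we insert our tests into the construction of Birgé [3].

**Lemma 2.2.2.** *Put $c_1:=2^{-\gamma-2}c_*$. Suppose that $n\eta^\gamma\ge1$ and that $\log M(z)\le c_1nz^\gamma$ for all $z\ge\eta$. Then some estimator with values in $\mathcal Q$ satisfies*
$$P\{H_s(\hat Q,Q)>C\eta\}\le\exp(-n\eta^\gamma),\qquad Q\in\mathcal Q,\ P\in\mathcal P_p(Q).$$

**Proof.** Let $\mathcal N\subset\mathcal Q$ be a maximal set whose mutual distances exceed $2\eta$. A ball of radius $z$ is covered by $M(z)$ balls of radius $z/2$, and a ball of radius $\eta$ contains at most one point of $\mathcal N$. So a ball of radius $2^{j+1}\eta$ contains at most
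$$\prod_{i=1}^{j+1}M(2^i\eta)\le\exp\big(\tfrac12c_*n(2^j\eta)^\gamma\big)$$
points of $\mathcal N$. In particular $\mathcal N$ is finite.

Apply the test of Theorem 2.1.1 once to each pair in $\mathcal N$. For $Q'\in\mathcal N$ let $G(Q')$ be the largest distance from $Q'$ to a point which is preferred to it, with $G(Q'):=0$ if there is none. Let $\hat Q$ minimize $G$.

Choose $Q^\circ\in\mathcal N$ within $2\eta$ of the true $Q$. If $\hat Q\ne Q^\circ$, one of the two is preferred to the other. Hence $H_s(\hat Q,Q^\circ)\le G(\hat Q)\vee G(Q^\circ)=G(Q^\circ)$.

Take $j_0$ with $2^{j_0}\theta\ge2$. The robust error bound then applies to every competitor farther than $2^{j_0}\eta$ from $Q^\circ$. Summing over dyadic shells gives
$$P\{G(Q^\circ)>2^{j_0}\eta\}\le\sum_{j\ge j_0}\exp\big(-\tfrac12c_*2^{j\gamma}n\eta^\gamma\big)\le\exp(-n\eta^\gamma),$$
if the constant $j_0$ is large enough. ∎

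**Proof of Theorem 2.2.1.** For the upper bound, apply Lemma 2.2.2 with any $\eta>\eta(c_1n)\vee(3/n)^{1/\gamma}$.

For the lower bound, let $\log M(\eta)>K_Ln\eta^\gamma$. Choose $Q_1,\dots,Q_M$ within $\eta$ of some $Q_0\in\mathcal Q$, with mutual distances above $\eta/2$ and $\log M>K_Ln\eta^\gamma$. If $R_n(\mathcal Q)<\eta/4$, then the index $i$ can be identified with error probability at most $1/8$ under every $P\in\mathcal P_p(Q_i)$. We show that this is impossible for large $K_L$.

If $2\le M\le16$, then $n\eta^\gamma<\log16/K_L$, and Theorem 2.1.1 gives $\beta_n(Q_1,Q_2)>1/4$.

If $M>16$, Lemma 2.1.3 with $q_*=q_0$ provides $P_i\in\mathcal P_p(Q_i)$ with $dP_i/dP_*\le L\vee2$. The Kullback–Leibler divergences therefore satisfy
$$KL(P_i,P_*)\le\chi^2(P_i,P_*)\le\big(1+(L\vee2)^{1/2}\big)^2H_2^2(P_i,P_*)\le C_L'\eta^\gamma.$$
By Fano's inequality, the average error probability is at least $1-(nC_L'\eta^\gamma+\log2)/\log M$. This exceeds $1/2$ if $K_L\ge4C_L'$. ∎

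### 2.3. Applications: The semiparametric model

Now let $\mathcal Q=\{Q_\vartheta:\vartheta\in\Theta\}$ with $\Theta\subset\mathbb R^k$ open. Let $R_n(\alpha)$ be the infimum of all $R$ for which some estimator based on the whole sample satisfies
$$P\{\|\hat\vartheta-\vartheta\|>R\}\le\alpha\qquad\text{for all }\vartheta\in\Theta,\ P\in\mathcal P_p(Q_\vartheta).$$
We write $R_n:=R_n(1/8)$ and define the modulus
$$\omega(\eta):=\sup\{\|\vartheta-\vartheta'\|:H_s(Q_\vartheta,Q_{\vartheta'})\le\eta\}.$$
The family has *finite metric dimension* if $M_0:=\sup_\eta M(\eta)<\infty$. No differentiability is needed in the next result.

**Theorem 2.3.1.** *Let $0<\alpha\le1/8$, $n\ge1$ and $\eta_{n,\alpha}:=(n^{-1}\log(1/\alpha))^{2/(d+4)}$. For every family,*
$$R_n(\alpha)\ge\tfrac12\,\omega(c\,\eta_{n,\alpha}).$$
*For a family of finite metric dimension, also*
$$R_n(\alpha)\le\omega(C'\eta_{n,\alpha}),$$
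*where $C'$ depends only on $M_0$ and the model constants.*

**Proof.** If $H_s(Q_\vartheta,Q_{\vartheta'})\le c\eta_{n,\alpha}$ with $c$ small, Theorem 2.1.1 gives $\beta_n\ge\frac12\alpha^{1/4}>2\alpha$. An estimator with radius $R<\|\vartheta-\vartheta'\|/2$ would yield a test with error sum at most $2\alpha$. This proves the lower bound.

For the upper bound, apply Lemma 2.2.2 with $n\eta^\gamma=\log(1/\alpha)\vee c_1^{-1}\log M_0$, and let $\hat\vartheta$ be a parameter of $\hat Q$. ∎

Put
$$\kappa_p:=\frac s{d+4}=\frac1{2+d/p},\qquad\text{so that}\qquad\kappa_2=\frac2{d+4},\quad\kappa_4=\frac4{d+8},\quad\kappa_\infty=\frac12.$$
In what follows, the constants implied by $\asymp$ may depend on the family.

**Corollary 2.3.2.** *Let $\Theta=(0,1)$ and $a>0$. Suppose that, with $\Delta=|\vartheta-\vartheta'|$,*
$$H_s^s(Q_\vartheta,Q_{\vartheta'})\asymp\Delta^a+\Delta^s\int_\Delta^1z^{a-s-1}\,dz.\tag{5}$$
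*Then, as $n\to\infty$,*
$$R_n\asymp\begin{cases}n^{-2\kappa_p/a},&a<s,\\ n^{-2/(d+4)}(\log n)^{-1/s},&a=s,\\ n^{-2/(d+4)},&a>s.\end{cases}$$

**Proof.** In the three cases, $H_s\asymp w(\Delta)$ with $w(\Delta)=\Delta^{a/s}$, $\Delta\log^{1/s}(e/\Delta)$ and $\Delta$, respectively. Each of these satisfies $w(\lambda\Delta)\le K\lambda^\nu w(\Delta)$ for $\lambda\le1$, with some $K,\nu>0$.

Among $N$ points of diameter $\Delta$, two are within $\Delta/(N-1)$ of each other. If all their $H_s$-distances lie in $(\eta/2,2\eta]$, it follows that $N$ is bounded. So the metric dimension is finite. Theorem 2.3.1 applies, and it remains to invert $w$. ∎

**Example (Location families with a singularity).** Let $q_\vartheta=q(\cdot-\vartheta)$. Take either the gamma density $q(y)\propto y^{a-1}e^{-y}1\{y>0\}$, or $q(y)\propto\exp(-|y|^\lambda)$ with $0<\lambda\le1$ and $a:=1+\lambda s$.

For small $\Delta$, the region within $2\Delta$ of the singularity contributes a term of order $\Delta^a$ to $H_s^s$. On the remaining region, the mean value theorem applied to $q^{1/s}$ accounts for the second term in (5). This is the computation made for $s=2$ by Ibragimov and Has'minskii [12]. Thus Corollary 2.3.2 applies.

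The Fisher information is finite if $a>2$ in the gamma case and if $\lambda>1/2$ in the other. Nevertheless, the minimax rate is faster than $n^{-2/(d+4)}$ by a power of $n$ as long as $a<s$ or $\lambda<1-1/s$, respectively.

For general location families, the dividing line is drawn by the information of order $s$, a quantity which goes back to Barankin [1] and Vajda [18].

**Theorem 2.3.3.** *Let $q$ be an absolutely continuous density on $\mathbb R$ with derivative $\dot q$. Let $q_\vartheta=q(\cdot-\vartheta)$, where $\Theta$ is a bounded interval, and put $I_s:=\int_{q>0}|\dot q/q|^sq\,dy\in(0,\infty]$. Then*
$$cI_s^{-1/s}\le\liminf_{n\to\infty}n^{2/(d+4)}R_n\le\limsup_{n\to\infty}n^{2/(d+4)}R_n\le CI_s^{-1/s},$$
*where $c$ and $C$ do not depend on $q$. In particular, $R_n=o(n^{-2/(d+4)})$ if and only if $I_s=\infty$.*

**Proof.** Suppose that $I_s<\infty$. For $\nu>0$, the derivative of $(q+\nu)^{1/s}$ has $L_s$-norm at most $I_s^{1/s}/s$. Letting $\nu\to0$ gives $H_s(Q_\vartheta,Q_{\vartheta'})\le|\vartheta-\vartheta'|I_s^{1/s}/s$. The lower bound now follows from Theorem 2.3.1.

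For the upper bound, split the sample into halves and put $\delta:=n^{-1/\gamma}$, so that $\delta^{-d/2}/n=\delta^2$. Let $s':=s/(s-1)$, and let $\varphi$ be bounded with $\int|\varphi|^{s'}dQ_\vartheta\le2^s$. Denote by $\hat T(\varphi)$ the ratio of the means of $Z_\varphi$ and $Z_1$ over one half of the sample. By Lemma 2.1.2 and Chebyshev's inequality,
$$P\Big\{\Big|\hat T(\varphi)-\int\varphi\,dQ_\vartheta\Big|>C\delta\Big\}\le\frac1{16}\tag{6}$$
for all $n$ beyond a threshold depending only on $\|\varphi\|_\infty$ and the model constants.

On the first half use $\varphi=\frac12\arctan$. The derivative of $\vartheta\mapsto\int\varphi\,dQ_\vartheta$ is bounded away from zero on $\bar\Theta$. Inversion gives an estimator $\tilde\vartheta$ with $|\tilde\vartheta-\vartheta|\le K\delta$ with probability at least $15/16$, where $K$ depends on $q$ and $\Theta$.

Fix $0<J<I_s^{1/s}$, and let $Q$ have density $q$. Smooth functions of compact support are dense in $L_{s'}(Q)$. By duality there is such a function $\varphi$ with $\int|\varphi|^{s'}dQ\le1$ and $-\int\varphi\,\dot q\,dy>J$. The function $\Lambda(z):=\int\varphi(y+z)q(y)\,dy$ has a bounded second derivative, and $\Lambda'(0)>J$. Using the second half of the sample, put
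$$\hat\vartheta:=\tilde\vartheta+\frac{\hat T(\varphi(\cdot-\tilde\vartheta))-\Lambda(0)}{\Lambda'(0)}.$$
If $|\tilde\vartheta-\vartheta|\le K\delta$ and $n$ is large, then (6) applies conditionally to $\varphi(\cdot-\tilde\vartheta)$, whose mean under $Q_\vartheta$ is $\Lambda(\vartheta-\tilde\vartheta)$. Hence $|\hat\vartheta-\vartheta|\le(C\delta+O(\delta^2))/J$ with probability at least $7/8$, uniformly over the model. Finally let $J\uparrow I_s^{1/s}$. ∎

We come to the families treated in [8]. Theorem 2.3.5 of that paper imposes two conditions at each $\vartheta_0$, numbered (5) and (6) there.

**(HD)** We have $q_\vartheta^{1/2}=q_{\vartheta_0}^{1/2}\big(1+\frac12\langle\vartheta-\vartheta_0,v_{\vartheta_0}\rangle+e_\vartheta\big)$, where $v_{\vartheta_0}\in L_2(Q_{\vartheta_0})$ and $\|e_\vartheta\|_{L_2(Q_{\vartheta_0})}=o(\|\vartheta-\vartheta_0\|)$. The information matrix $\Gamma(\vartheta_0)=\int v_{\vartheta_0}v_{\vartheta_0}^t\,dQ_{\vartheta_0}$ is taken to be positive definite.

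**(OS)** Let $Y_1^*,\dots,Y_\tau^*$ be a Poisson sample from $Q_{\vartheta_0}$ with $E\tau\asymp\delta_n^{-2}\to\infty$. For each $K$, the one-step map
$$\vartheta\mapsto\vartheta+\Gamma(\vartheta)^{-1}\tau^{-1}\sum_{i\le\tau}v_\vartheta(Y_i^*)$$
has oscillation $o_P(\delta_n)$ on $\|\vartheta-\vartheta_0\|\le K\delta_n$.

Our main result says how far the rate $n^{-2/(d+4)}$ can be improved under these conditions.

**Theorem 2.3.4.** *Let $2<p\le\infty$.*

*(i) If a family satisfies* (HD) *at one point, then $n^{\kappa_p}R_n\to\infty$.*

*(ii) For every $\kappa\in[2/(d+4),\kappa_p)$ there is a family on $\mathbb R^2$, with $\Theta=(0,1)$, which satisfies* (HD) *and* (OS) *at every point and has $R_n\asymp n^{-\kappa}$.*

**Proof.** (i) Move from $\vartheta_0$ by a distance $\Delta$ in a fixed direction. Then $q_\vartheta^{1/2}-q_{\vartheta_0}^{1/2}=\Delta\zeta q_{\vartheta_0}^{1/2}+o(\Delta)$ in $L_2$, with $\zeta\in L_2(Q_{\vartheta_0})$. Form $u$ from $q_\vartheta,q_{\vartheta_0}$. By (4),
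$$H_s^s(Q_\vartheta,Q_{\vartheta_0})\le\int|u|^{s-2}\big(q_\vartheta^{1/2}-q_{\vartheta_0}^{1/2}\big)^2dy\le2\Delta^2\int|u|^{s-2}\zeta^2\,dQ_{\vartheta_0}+o(\Delta^2).$$
Here $s>2$, $|u|\le1$, and $u\to0$ in $Q_{\vartheta_0}$-probability. So the right side is $o(\Delta^2)$, and $\omega(\eta)/\eta^{s/2}\to\infty$ as $\eta\to0$. Since $s/(2\gamma)=\kappa_p$, the lower bound of Theorem 2.3.1 gives the assertion.

(ii) We use a linear model with a heavy-tailed regressor. Let $Q_\vartheta$ be the distribution of
$$Y=(U,V),\qquad V=\vartheta U+\xi,$$
where $\xi$ is standard normal, and $U$ is independent of $\xi$ with density $az^{-a-1}$ on $[1,\infty)$ for some $a>2$.

Given $U$, this is a normal shift family. Dominated convergence and $EU^2<\infty$ give (HD), with $v_\vartheta=U(V-\vartheta U)$ and $\Gamma=EU^2$. The values of the one-step map at $\vartheta$ and $\vartheta_0$ differ by
$$(\vartheta-\vartheta_0)\Big(1-\frac1{\tau\Gamma}\sum_{i\le\tau}U_i^2\Big),$$
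so (OS) follows from the law of large numbers.

The $s$-th power of the $H_s$-distance between $N(0,1)$ and $N(z,1)$ is of order $|z|^s\wedge1$. Therefore
$$H_s^s(Q_\vartheta,Q_{\vartheta'})\asymp E\big((\Delta U)^s\wedge1\big)=\Delta^a+a\Delta^s\int_\Delta^1z^{a-s-1}\,dz,$$
which is (5). If $\kappa>2/(d+4)$, take $a=2\kappa_p/\kappa\in(2,s)$. If $\kappa=2/(d+4)$, take any $a>s$. Corollary 2.3.2 completes the proof. ∎

**Remark.** Let $p=4$ and $2<a<4(d+4)/(d+8)$ in the last family. Theorem 2.3.5 of [8] applies, with least squares as the preliminary estimator. The efficient estimator then has error of exact order $\delta_n$, and $n^{2/(d+4)}\delta_n\to\infty$ for every window admitted there. The minimax error is of order $n^{-8/(a(d+8))}$. For $d=4$ and $a=20/9$, for instance, the exponent $1/4$ improves to $3/10$.

There is no contradiction, because the efficiency in [8] refers to estimators which see only the narrow window. The gain comes from the moments in (2) beyond the second, which limit how fast rare responses can change their frequency with the covariate. For $p=2$ our bounds involve only the Hellinger distance.

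The same conclusions hold if (1) is replaced by the corresponding expansion of $f$ itself, the form used with $p=2$ in [7]. Lemma 1.1 is then immediate, and the densities of Lemma 2.1.3 satisfy that expansion after $A$ is enlarged.
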